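\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\esssup}{ess\,sup}
\newcommand{\one}{\mathbf{1}}

\title{\bf Variance-Free Stability Conditions for Networks of\\
Positive Linear Systems with Random Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networks of $N$ positive linear systems of order $n$ whose
coupling matrices are independent and random. Ogura and Preciado proved that
such a network is stable with probability at least $1-\epsilon$ if the
averaged network has a stability margin of order
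$\sigma\sqrt{\rho}+\Delta\rho$. Here $\rho\approx\log(nN/\epsilon)$, the
number $\Delta$ bounds the fluctuation of one coupling, and $\sigma^2$ is the
total variance at a node. We prove that a margin of order $n\Delta\sqrt\rho$
suffices, regardless of the variances and of the graph, and that this order
is optimal. The new condition is again a set of linear matrix inequalities,
and it leads to a geometric program for design. An epidemic example shows
that it cannot be obtained from any quadratic or linear Lyapunov function
fixed in advance.
\end{abstract}

\section{Introduction}

Robust stability of positive linear systems admits convex
tests~\cite{Briat,Colombino}, and the parameters of such systems can be tuned
by geometric programming~\cite{OKL}. These methods protect against the worst
element of an uncertainty set. When a network has many independent uncertain
couplings, that element is very unlikely to occur, and it is natural to ask
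only for stability with a prescribed probability.

Ogura and Preciado~\cite{OP} gave linear matrix inequalities for this
purpose. They fix a diagonal Lyapunov matrix $P$ and apply the matrix
Bernstein inequality of~\cite{CR} to $A^\top P+PA$, where $A$ is the
coefficient matrix of the network. Their test asks the averaged network for a
margin of order $\sigma\sqrt\rho+\Delta\rho$. The variance $\sigma^2$ is
summed over the neighbors of a node, so the margin grows with the degrees.

Sharper concentration inequalities can be inserted into the same argument.
For scalar subsystems, the bound of Bandeira and van Handel~\cite{BvH} gives
a margin of order $\sigma+\Delta\sqrt\rho$. The results of
\cite{BBvH,BrvH}, and the recent comparison theorem of Tropp~\cite{Tropp},
allow matrix-valued couplings and take the mean into account more precisely.
All of these estimate the top eigenvalue of a symmetric matrix, which does
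depend on the variances. Among the results that treat nonsymmetric matrices
directly, Han~\cite{Han} bounds the spectral radius of centered matrices in
terms of their variance profile. Hazra and Passuello~\cite{HP} study the
leading eigenvalues of directed random graphs whose mean has bounded rank and
delocalized eigenvectors. Neither covers an arbitrary averaged network.

In this paper, we show that positivity removes the variance from the problem.
A margin of order $n\Delta\sqrt\rho$ is sufficient for every averaged network
and every graph, and this order is optimal. In the simplest case, the result
says that a nonnegative $N\times N$ matrix $B$ with independent entries in
$[0,1]$ has, with probability at least $1-\epsilon$, spectral radius at most
\[
\lambda_{\max}\Bigl(\frac{E[B]+E[B]^\top}{2}\Bigr)
+O\Bigl(\sqrt{\log(2N/\epsilon)}\Bigr).
\]
No concentration inequality for $A^\top P+PA$ can give this conclusion. We
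exhibit a network on which every fixed $P$ needs a recovery rate of order
$N^{1/4}$, whereas our test needs one of order $\sqrt{\log N}$.

The problems are stated in Section~\ref{sec:problem}.
Section~\ref{sec:analysis} contains the stability conditions and their
proofs, and Section~\ref{sec:design} applies them to design. The epidemic
example is in Section~\ref{sec:example}.

\subsection{Mathematical Preliminaries}

Let $[N]=\{1,\dots,N\}$ and let $\one$ be a vector of ones. The symbols
$\le$, $<$, and $\max$ are applied to vectors entrywise, while $\preceq$ and
$\prec$ refer to the semidefinite order. For a square matrix $M$, let
$|M|_{\max}$ be the largest absolute value of its entries and $\alpha(M)$ the
largest real part of its eigenvalues, and put
\[
\mu(M)=\lambda_{\max}\bigl((M+M^\top)/2\bigr).
\]
The spectral norm satisfies $|M|_{\max}\le\|M\|$ and
$\|e^{TM}\|\le e^{T\mu(M)}$ for $T\ge0$. We call $M$ Hurwitz if
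$\alpha(M)<0$, and Metzler if it has no negative entry off the diagonal. If
$M$ is Metzler, then $e^{TM}$ is nonnegative for $T\geq 0$, and $M$ is
Hurwitz if and only if $Mv<0$ for some $v>0$. Also, $Mv\le0$ for some $v>0$
implies $\alpha(M)\le0$; see~\cite{FR}. For monomials, posynomials, and
geometric programs we follow~\cite{Boyd}.

\section{Problem Formulation}\label{sec:problem}

We use the model of~\cite{OP}. The network is
\[
\Sigma:\quad \frac{dx_i}{dt}=\sum_{j=1}^N A_{ij}x_j,\qquad i\in[N],
\]
where the random $n\times n$ matrices $A_{ij}$ are drawn once and then remain
constant. Let $A=[A_{ij}]_{i,j}$. Throughout, we assume the following.
\begin{enumerate}
\item[A0)] $\Sigma$ is positive, that is, $A$ is Metzler almost surely.
\item[A1)] The $N^2$ blocks $A_{ij}$ are independent.
\end{enumerate}
Entries in the same block may be arbitrarily dependent. A realization is
\emph{stable with decay rate $\lambda$} if $A^\top Q+QA+\lambda Q\prec0$ for
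some $Q\succ0$ or, equivalently, if $\alpha(A)<-\lambda/2$. This is the
property established in~\cite{OP}.

\begin{problem}[Stability analysis]
For given $\lambda>0$ and $\epsilon\in(0,1]$, certify that $\Sigma$ is stable
with decay rate $\lambda$ outside an event of probability at most $\epsilon$.
\end{problem}

\begin{problem}[Optimal design]\label{prb:design}
When the law of $A$ depends on a positive parameter vector $r$, choose $r$,
subject to constraints on cost and reliability, so that the certified decay
rate is as large as possible.
\end{problem}

\section{Stability Analysis}\label{sec:analysis}

The results are stated in Subsection~\ref{sub:cond} and proved in
Subsection~\ref{sub:proof}.

\subsection{Stability Conditions}\label{sub:cond}

Set
\[
\rho=\log(2nN/\epsilon),\qquad \kappa=96e^4 .
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
Assume A0) and A1), and let $\lambda>0$ and $\epsilon\in(0,1]$. Suppose that
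positive numbers $p_1,\dots,p_N$, $a$, and $\Delta$ satisfy the linear matrix
inequalities
\begin{subequations}\label{eq:lmi}
\begin{gather}
E[A]^\top P+PE[A]+aI+\lambda P\preceq0,\label{eq:a}\\
p_i\esssup|A_{ij}-E[A_{ij}]|_{\max}\le\Delta\quad(i,j\in[N]),\label{eq:b}\\
a\ge\kappa n\sqrt\rho\,\Delta,\label{eq:c}
\end{gather}
\end{subequations}
where $P=\bigoplus_{i=1}^N p_iI_n$. Then $\Sigma$ is stable with decay rate
$\lambda$ with probability at least $1-\epsilon$.
\end{theorem}

Let us compare this with \cite[Theorem~3.1]{OP}. That theorem requires
\eqref{eq:a}, the spectral norm version of \eqref{eq:b}, a further linear
matrix inequality at every node which bounds the total variance there by
$\sigma^2$, and a condition equivalent to
\begin{equation}\label{eq:old}
a^2>2\rho_0\sigma^2+\tfrac23\rho_0\Delta a,\qquad \rho_0=\log(nN/\epsilon).
\end{equation}
It thus needs both $a>\sigma\sqrt{2\rho_0}$ and $a>\frac23\rho_0\Delta$. For
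fixed $n$, Theorem~\ref{thm:main} deletes the first requirement and reduces
the order of the second from $\rho_0\Delta$ to $\sqrt{\rho}\,\Delta$. In
particular, once $N/\epsilon$ exceeds a number depending only on $n$, every
solution of the inequalities of~\cite{OP} also solves \eqref{eq:lmi}.

\begin{remark}
The constant $\kappa$ is large and has not been optimized. For networks of
moderate size, such as the $200$-node example of~\cite{OP}, condition
\eqref{eq:old} remains the less conservative one. The same can happen when
$n$ is large. Also, the proof in~\cite{OP} does not use A0), whereas
Theorem~\ref{thm:main} is false without it (Remark~\ref{rem:nec}).
\end{remark}

Theorem~\ref{thm:main} follows from a concentration inequality which has no
variance term.

\begin{theorem}\label{thm:conc}
Assume A0) and A1), and suppose that $|A-E[A]|_{\max}\le\Delta$ almost
surely, where $\Delta>0$. Then, for all $T,t>0$,
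\begin{align}
E\bigl[\one^\top e^{TA}\one\bigr]
&\le 2nN\exp\Bigl(T\mu(E[A])+(\kappa n\Delta T/4)^2\Bigr),\label{eq:mgf}\\
\Pr\bigl(\alpha(A)\ge\mu(E[A])+t\bigr)
&\le 2nN\exp\Bigl(-\frac{4t^2}{(\kappa n\Delta)^2}\Bigr).\label{eq:tail}
\end{align}
\end{theorem}

The next theorem shows that the order of \eqref{eq:c} cannot be lowered.

\begin{theorem}\label{thm:sharp}
Let $0<\epsilon\le1/2$ and
$k=\bigl\lfloor\sqrt{\log_4(N/(2\epsilon))}\bigr\rfloor$, and suppose that
$1\le k\le N$. For all $n$, $\lambda$, and $\Delta$, there is a network
satisfying A0), A1), \eqref{eq:a}, and \eqref{eq:b} with $P=I$ and
$a=2kn\Delta$, which is stable with decay rate $\lambda$ with probability
less than $1-\epsilon$.
\end{theorem}

If $n\le N/\epsilon$, then $k$ and $\sqrt\rho$ agree up to absolute
constants. In this range, \eqref{eq:c} therefore has the optimal dependence
on $n$, $N$, $\epsilon$, and $\Delta$ simultaneously.

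\subsection{Proof}\label{sub:proof}

We expand $e^{TA}$ as a sum over sequences of couplings. As in the trace
method~\cite{FK}, we distinguish the first use of a coupling from its later
uses. The weight of a sequence is then bounded by the geometric mean of two
weights, one computed forward and one backward in time. This use of geometric
means goes back to the Schur test and to Kingman~\cite{Kingman}. The new
ingredient is a pair of history-dependent weights, each of which makes up for
the losses of the other (Lemma~\ref{lem:key}).

We first turn a quadratic Lyapunov inequality into two comparable linear
ones.

\begin{lemma}\label{lem:bal}
Let $M$ be Metzler and $\theta>\mu(M)$. There are positive vectors $u$ and
$v$ such that
\[
M^\top u\le\theta u,\qquad Mv\le\theta v,\qquad u\le v\le e^2u.
\]
\end{lemma}

\begin{proof}
Take $c$ large and $c'>0$ small, so that $B=M+cI+c'\one\one^\top$ has
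positive entries and $\mu(B)\le\theta+c$. On the compact convex set
$\{(u,v):0\le u\le v\le e^2u,\ \one^\top(u+v)=1\}$, define
\[
u'=\max(B^\top u,\,e^{-2}Bv),\qquad v'=\max(B^\top u,\,Bv).
\]
Then $0<u'\le v'\le e^2u'$. Brouwer's theorem, applied to
$(u,v)\mapsto(u',v')/\one^\top(u'+v')$, gives positive $u,v$ in this set and
$\nu>0$ with $(u',v')=\nu(u,v)$. In particular, $B^\top u\le\nu u$ and
$Bv\le\nu v$.

Let $h_s=\frac12\log(v_s/u_s)\in[0,1]$. If $h_s>0$, then
$(B^\top u)_s<\nu v_s$, and hence $(Bv)_s=\nu v_s$. If $h_s<1$, then
$e^{-2}(Bv)_s<\nu u_s$, and hence $(B^\top u)_s=\nu u_s$. With
$z_s=\sqrt{u_sv_s}$, the inequality $e^y\ge1+y$ gives
\[
z^\top Bz=\sum_{s,s'}u_sB_{ss'}v_{s'}e^{h_s-h_{s'}}
\ge\sum_s h_su_s(Bv)_s+\sum_{s'}(1-h_{s'})(B^\top u)_{s'}v_{s'}
=\nu z^\top z .
\]
Thus $\nu\le\mu(B)\le\theta+c$. Since $M\le B-cI$ entrywise, the lemma
follows.
\end{proof}

The $nN$ coordinates of the state are divided into $N$ nodes with $n$
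coordinates each. An \emph{arc} is an ordered pair $g=(s,s')$ of coordinates,
possibly equal. If $s$ lies in node $i$ and $s'$ in node $j$, then the
\emph{link} of $g$ is $(i,j)$, its \emph{tail} is $i$, and its \emph{head} is
$j$. We write $M_g=M_{ss'}$, and we let $K_g$ be the matrix whose only
nonzero entry is a one at $g$. A \emph{word} is any finite sequence
$\gamma=g_1\cdots g_L$ of arcs. Its reversal $\bar\gamma$ is obtained by
reversing both the order of the arcs and each arc. Given a Metzler matrix
$C$, define the nonnegative matrices $\Omega_T(\emptyset)=e^{TC}$ and
\[
\Omega_T(\gamma)=\int_{0\le t_1\le\dots\le t_L\le T}
e^{t_1C}K_{g_1}e^{(t_2-t_1)C}\cdots K_{g_L}e^{(T-t_L)C}\,dt_1\cdots dt_L .
\]
For a nonnegative matrix $X$, the Dyson expansion reads
\begin{equation}\label{eq:dyson}
e^{T(C+X)}=\sum_\gamma\Omega_T(\gamma)\prod_{l}X_{g_l}.
\end{equation}
A \emph{rule} $F$ assigns a nonnegative $nN\times nN$ matrix $F^\pi$ to every
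word $\pi$. It gives $\gamma$ the weight
\[
F(\gamma)=\prod_{l=1}^L F^{g_1\cdots g_{l-1}}_{g_l}.
\]

\begin{lemma}\label{lem:rule}
If $v>0$ and $(C+F^\pi)v\le\theta v$ for all $\pi$, then
$\sum_\gamma F(\gamma)\Omega_T(\gamma)v\le e^{\theta T}v$. If $u>0$ and
$(C^\top+G^\pi)u\le\theta u$ for all $\pi$, then
$\sum_\gamma G(\bar\gamma)\Omega_T(\gamma)^\top u\le e^{\theta T}u$.
\end{lemma}

\begin{proof}
We bound the first sum, restricted to words of length less than $L$, for all
such rules and all $T\geq 0$, by induction on $L$. The case $L=0$ is trivial.
For the inductive step, split off the first arc $g$ and apply the hypothesis
to the rule $\pi\mapsto F^{g\pi}$. The sum is at most
\[
e^{TC}v+\int_0^Te^{\theta(T-t)}e^{tC}F^\emptyset v\,dt
\le e^{TC}v+\int_0^Te^{\theta(T-t)}e^{tC}(\theta I-C)v\,dt=e^{\theta T}v .
\]
The second claim is the first one for $C^\top$.
\end{proof}

A position $l$ of a word is a \emph{repeat} if the link of $g_l$ occurs at an
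earlier position. For a nonnegative matrix $m$, put
\[
w(\gamma)=\prod_{\text{links occurring in }\gamma}
\sqrt{m_{\rm first}\,m_{\rm last}},
\]
where ``first'' and ``last'' denote the first and the last arc of $\gamma$
with the given link. Let $J$ be the block-diagonal matrix whose $N$ diagonal
blocks are $n\times n$ matrices of ones.

\begin{lemma}\label{lem:key}
Let $R\ge1$ be an integer, let $m$ be nonnegative, and let
$0<u\le v\le e^2u$. There are families $\mathcal F$ and $\mathcal G$, each
consisting of at most $4^{R-1}$ rules, with the following properties.
\begin{enumerate}
\item[(i)] $F^\pi v\le(m+3\sqrt R\,J)v$ and
$G^\pi u\le(m^\top+3\sqrt R\,J)u$ for all $F\in\mathcal F$, all
$G\in\mathcal G$, and all words $\pi$.
\item[(ii)] For every word $\gamma$ with exactly $R$ repeats, there are
$F\in\mathcal F$ and $G\in\mathcal G$ such that
\[
F(\gamma)\,G(\bar\gamma)\ge e^{-6R}\,w(\gamma)^2 .
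\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_i$ and $V_i$ be the sums of the entries of $u$ and $v$ in node $i$.
For an arc $g$ with link $(i,j)$, put
\[
q_g=m_gV_j/V_i,\qquad q^*_g=m_gU_i/U_j .
\]

\emph{Step 1: The rules.} A \emph{profile} is a pair of lists of positive
integers, each list having sum $R$. There are $4^{R-1}$ profiles, and we
define one rule for each. Given a profile and a word $\pi$, we attach numbers
$\hat b_i$ and $\hat c_j$ to the nodes as follows.
\begin{itemize}
\item Order the nodes that are tails of repeats of $\pi$ by their first such
repeat, and give them the successive entries of the first list. Give every
other node the first entry that is still unused. The number $\hat b_i$ is the
entry given to $i$, divided by $\sqrt R$.
\item Order the nodes that are heads of repeats of $\pi$ by their first such
repeat, and give them the successive entries of the second list. Give every
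other node zero. The number $\hat c_j$ is the entry given to $j$, divided by
$\sqrt R$.
\end{itemize}
A list that runs out is continued with zeros. If the link $(i,j)$ occurs in
$\pi$, and $g$ is the most recent arc of $\pi$ with this link, set
\[
\omega_{ij}=\frac1{1+q^*_g+\hat b_i},\qquad
\tau_{ij}=\sum_{j'}\omega_{ij'},
\]
where the sum is over the links $(i,j')$ whose first occurrence in $\pi$
precedes that of $(i,j)$. For all other links set $\omega_{ij}=\tau_{ij}=0$.
For every arc $g$ with link $(i,j)$, define
\begin{equation}\label{eq:rule}
F^\pi_g=\frac{V_i}{V_j}\bigl(q_g+\psi_{ij}\bigr)
=m_g+\frac{V_i}{V_j}\psi_{ij},
\qquad \psi_{ij}=\hat c_j+\omega_{ij}e^{-\tau_{ij}/\sqrt R}.
\end{equation}
These rules form $\mathcal F$. The family $\mathcal G$ is constructed in the
same way with $(m^\top,v,u)$ in place of $(m,u,v)$. Under this replacement,
reversing an arc exchanges its tail with its head and $q$ with $q^*$.

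\emph{Step 2: Proof of (i).} We have $\sum_j\hat c_j\le\sqrt R$. Since
$\omega_{ij}\le1$ and $1-e^{-y}\ge y/(1+y)$ for $y\geq0$,
\[
\omega_{ij}e^{-\tau_{ij}/\sqrt R}\le(\sqrt R+1)
\Bigl(e^{-\tau_{ij}/\sqrt R}-e^{-(\tau_{ij}+\omega_{ij})/\sqrt R}\Bigr).
\]
For fixed $i$, the right side telescopes when the links are taken in order of
first occurrence. Hence $\sum_j\psi_{ij}\le2\sqrt R+1\le3\sqrt R$. For a
coordinate $s$ in node $i$, we obtain
\[
(F^\pi v)_s=(mv)_s+V_i\sum_j\psi_{ij}\le(mv)_s+3\sqrt R\,(Jv)_s .
\]
The same argument applies to $\mathcal G$.

\emph{Step 3: Choice of the rules for (ii).} Let $\gamma$ have exactly $R$
repeats. Let $b_i\sqrt R$ be the number of its repeats with tail $i$, and
$c_j\sqrt R$ the number with head $j$. Then
\begin{equation}\label{eq:sums}
\sum_ib_i=\sum_jc_j=\sqrt R .
\end{equation}
Let $F$ be the rule whose profile lists the nonzero numbers $b_i\sqrt R$ and
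$c_j\sqrt R$ in the order in which the nodes first appear as tails,
respectively heads, of repeats of $\gamma$. Consider a position with link
$(i,j)$, and let $\pi$ be the part of $\gamma$ preceding it. By construction:
\begin{enumerate}
\item[(a)] $\hat c_j=c_j$ if an earlier repeat has head $j$, and $\hat c_j=0$
otherwise;
\item[(b)] $\hat b_i=b_i$ if the position is a repeat, even if it is the
first repeat with tail $i$.
\end{enumerate}
Choose $G$ in the same way for $\bar\gamma$. The numbers $b_i$ and $c_j$
depend only on how often each link occurs, so reversal exchanges $b$ and $c$.

Let $F_l$ and $G_l$ be the factors that the $l$th arc of $\gamma$ contributes
to $F(\gamma)$ and to $G(\bar\gamma)$. For a link occurring at the positions
$l_1<\dots<l_k$, we group its $2k$ factors into two \emph{outer factors}
$F_{l_1}$, $G_{l_k}$ and $k-1$ \emph{pairs} $F_{l_{h+1}}G_{l_h}$,
$1\le h<k$. There are $R$ pairs in all.

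\emph{Step 4: The outer factors.} By \eqref{eq:rule}, both $F_l$ and $G_l$
are always at least $m_{g_l}$. Some outer factors are larger. Let $H_i$ be
the set of positions $l$ such that the link of $g_l$ has tail $i$ and occurs
only once in $\gamma$, and such that $l$ precedes the first occurrence of
some link with tail $i$ that occurs more than once. Put
\[
S_i=\sum_{l\in H_i}\frac1{1+q^*_{g_l}+b_i}.
\]
Let $l\in H_i$ have link $(i,j)$. In $\bar\gamma$, this position is preceded
by a repeat with head $i$. By (a) applied to $\bar\gamma$,
\[
G_l\ge\frac{U_j}{U_i}\bigl(q^*_{g_l}+b_i\bigr)
\ge m_{g_l}\exp\Bigl(\frac{b_i}{1+q^*_{g_l}+b_i}\Bigr).
\]
The last inequality is trivial if $m_{g_l}=0$, and otherwise follows from
$\log(1+b/q)\ge b/(q+b)$. Let $S_j^*$ be the analogue of $S_i$ for
$\bar\gamma$. The same argument for $\bar\gamma$ improves the outer factors
of $F$. Altogether,
\begin{equation}\label{eq:outer}
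\prod\text{(outer factors)}\ \ge\
w(\gamma)^2\exp\Bigl(\sum_ib_iS_i+\sum_jc_jS_j^*\Bigr).
\end{equation}

\emph{Step 5: The pairs.} Let $l<l'$ be consecutive occurrences of a link
$(i,j)$. We bound the number $\tau_{ij}$ that appears in $F_{l'}$. By (b), it
is computed with $\hat b_i=b_i$. The links in its defining sum that occur
only once in $\gamma$ have their positions in $H_i$, so they contribute at
most $S_i$. There are at most $b_i\sqrt R$ other links in the sum, and each
contributes at most $1/b_i$. Therefore
\[
e^{-\tau_{ij}/\sqrt R}\ge d_i:=e^{-1-S_i/\sqrt R}.
\]
Likewise, the exponential appearing in $G_l$ is at least
$d_j^*:=e^{-1-S_j^*/\sqrt R}$. Put $y=q_{g_{l'}}+c_j$ and
$z=q^*_{g_l}+b_i$. Since $d_i,d^*_j\le1$,
\[
F_{l'}\ge\frac{V_i}{V_j}\,d_i\Bigl(y_0+\frac1{1+z}\Bigr),\qquad
G_l\ge\frac{U_j}{U_i}\,d^*_j\Bigl(z_0+\frac1{1+y}\Bigr).
\]
Here, by (a), $y_0=y$ unless $l'$ is the first repeat of $\gamma$ with head
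$j$, in which case $y_0=y-c_j\geq 0$. Similarly, $z_0=z$ unless $l$ gives the
first repeat of $\bar\gamma$ with head $i$, in which case $z_0=z-b_i\geq 0$.
Now
\[
\Bigl(y_0+\frac1{1+z}\Bigr)\Bigl(z_0+\frac1{1+y}\Bigr)
\ge\frac{1+y_0}{1+y}\cdot\frac{1+z_0}{1+z}.
\]
The first ratio on the right equals one, except for at most one pair for each
$j$, where it is at least $1/(1+c_j)\ge e^{-c_j}$. The second equals one,
except for at most one pair for each $i$, where it is at least $e^{-b_i}$. By
\eqref{eq:sums}, the product of these ratios over all pairs is at least
$e^{-2\sqrt R}$.

Each pair also satisfies $V_iU_j/(V_jU_i)\ge e^{-2}$. Finally, $d_i$ occurs
in $b_i\sqrt R$ pairs, so the product of these factors is
$\exp(-R-\sum_ib_iS_i)$. The product of the factors $d^*_j$ is
$\exp(-R-\sum_jc_jS_j^*)$. Consequently,
\[
\prod\text{(pairs)}\ \ge\
\exp\Bigl(-4R-2\sqrt R-\sum_ib_iS_i-\sum_jc_jS_j^*\Bigr).
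\]
Multiplying by \eqref{eq:outer} cancels the two sums. Since $\sqrt R\le R$,
this proves (ii).
\end{proof}

We can now prove the concentration inequality.

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
For \eqref{eq:mgf}, we may subtract a multiple of $I$ from $A$ and rescale
$A$ and $T$ inversely. We thus assume that
\[
\mu(E[A])=0,\qquad 2\Delta=\delta:=\frac1{8e^4}.
\]
Then $\kappa\Delta/4=3/2$. Let $C$ be the entrywise essential infimum of $A$,
which is Metzler by A0). The matrix $X=A-C$ has independent blocks and
entries in $[0,\delta]$. Let $m=E[X]$. By \eqref{eq:dyson} and Tonelli's
theorem, $E[\one^\top e^{TA}\one]=\sum_{R\ge0}Z_R$, where
\[
Z_R=\sum_{\gamma\text{ with }R\text{ repeats}}
\one^\top\Omega_T(\gamma)\one\;E\Bigl[\prod_lX_{g_l}\Bigr].
\]
For a word without repeats, the expectation equals $\prod_lm_{g_l}$. Hence
$Z_0\le\one^\top e^{TE[A]}\one\le nN$.

Fix $R\ge1$ and $\theta>3n\sqrt R$. Since $\mu(J)=n$, we can apply
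Lemma~\ref{lem:bal} to $C+m+3\sqrt R\,J$ and obtain $u$ and $v$. Take
$\mathcal F$ and $\mathcal G$ from Lemma~\ref{lem:key}, and put
$f(\gamma)=\sum_{F\in\mathcal F}F(\gamma)$ and
$f^*(\gamma)=\sum_{G\in\mathcal G}G(\bar\gamma)$. By
Lemma~\ref{lem:key}(i) and Lemma~\ref{lem:rule}, each of the sums
\begin{equation}\label{eq:two}
\sum_{\gamma,s,s'}f(\gamma)\,\Omega_T(\gamma)_{ss'}\frac{v_{s'}}{v_s},
\qquad
\sum_{\gamma,s,s'}f^*(\gamma)\,\Omega_T(\gamma)_{ss'}\frac{u_{s}}{u_{s'}}
\end{equation}
is at most $4^{R-1}nNe^{\theta T}$.

By A1), the expectation in $Z_R$ factors over the links. A link that occurs
$k$ times contributes at most $\delta^{k-1}\min(m_{\rm first},m_{\rm last})$.
Together with Lemma~\ref{lem:key}(ii), this gives
\[
E\Bigl[\prod_lX_{g_l}\Bigr]\le\delta^Rw(\gamma)
\le(e^3\delta)^R\sqrt{f(\gamma)f^*(\gamma)} .
\]
Also, $1\le e\sqrt{v_{s'}u_s/(v_su_{s'})}$ for all $s,s'$. The
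Cauchy--Schwarz inequality and the bound on \eqref{eq:two} therefore yield
\[
Z_R\le e\,(e^3\delta)^R\,4^{R-1}nNe^{\theta T}
\le nN(4e^3\delta)^Re^{\theta T}.
\]
Let $\theta\downarrow3n\sqrt R$ and use $3n\sqrt R\,T\le R+(3nT/2)^2$. Since
$4e^4\delta=1/2$, we obtain
\[
Z_R\le nN\,2^{-R}e^{(3nT/2)^2}.
\]
Summing over $R\geq 0$ proves \eqref{eq:mgf}.

Since $e^{TA}$ is nonnegative,
$e^{T\alpha(A)}\le\|e^{TA}\|\le\one^\top e^{TA}\one$. Markov's inequality and
\eqref{eq:mgf} with $T=8t/(\kappa n\Delta)^2$ now give \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The matrix $\hat A=P(A+\frac\lambda2I)$ is Metzler and has independent
blocks. By \eqref{eq:a} and \eqref{eq:b}, we have $\mu(E[\hat A])\le-a/2$ and
$|\hat A-E[\hat A]|_{\max}\le\Delta$. Inequality \eqref{eq:tail} with $t=a/2$
and condition \eqref{eq:c} give
\[
\Pr\bigl(\alpha(\hat A)\ge0\bigr)\le2nNe^{-\rho}=\epsilon .
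\]
If $\alpha(\hat A)<0$, then $\hat Av<0$ for some $v>0$. As $P$ is diagonal
with positive diagonal entries, $(A+\frac\lambda2I)v<0$, and hence
$\alpha(A)<-\lambda/2$.
\end{proof}

The lower bound uses a block-diagonal construction, which is the usual source
of logarithmic terms in such problems~\cite{BvH,Han}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Form $\lfloor N/k\rfloor$ disjoint groups of $k$ nodes. For $i,j$ in the same
group, let $X_{ij}=\xi_{ij}\one\one^\top$, where the $\xi_{ij}$ are
independent and uniform on $\{0,2\Delta\}$. Let all other blocks of $X$
vanish, and put $A=X-(2kn\Delta+\lambda/2)I$. Since $\mu(E[X])=kn\Delta$,
conditions \eqref{eq:a} and \eqref{eq:b} hold as claimed. If all the
$\xi_{ij}$ in some group equal $2\Delta$, then $\alpha(A)=-\lambda/2$. Using
$\lfloor N/k\rfloor\ge N/(2k)\ge N2^{-k^2}$, we bound the probability that
this happens in no group by
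\[
\bigl(1-2^{-k^2}\bigr)^{\lfloor N/k\rfloor}\le\exp\bigl(-N4^{-k^2}\bigr)
\le e^{-2\epsilon}<1-\epsilon.\qedhere
\]
\end{proof}

\section{Optimal Design}\label{sec:design}

We turn to Problem~\ref{prb:design}. The reduction to geometric programming
is that of~\cite{OP}, but posynomial bounds on the variances are no longer
needed. Suppose that A0) and A1) hold for every admissible $r$, and assume
the following.
\begin{enumerate}
\item[B1)] $E[A]=A_+(r)-A_-(r)$, where the nonzero entries of $A_+$ are
posynomials and $A_-$ is diagonal with monomial diagonal entries.
\item[B2)] $|A_{ij}-E[A_{ij}]|_{\max}\le\eta_{ij}(r)$ almost surely, where
the $\eta_{ij}$ are posynomials.
\item[B3)] The constraints on admissibility, cost, and reliability have the
form $\varphi_k(r,\rho)\le1$ and $\chi_\ell(r,\rho)=1$, with posynomials
$\varphi_k$ and monomials $\chi_\ell$.
\end{enumerate}

\begin{theorem}
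Consider the following geometric program in the positive variables $a$,
$\Delta$, $\rho$, $\lambda$, $p$, $r$, and $v$:
\begin{align*}
\minimize\quad&1/\lambda\\
\text{\rm subject to}\quad
&(A_+^\top P+PA_++aI+\lambda P)v\le2PA_-v,\\
&p_i\eta_{ij}(r)\le\Delta,\qquad \kappa n\sqrt\rho\,\Delta\le a,\\
&\varphi_k(r,\rho)\le1,\qquad\chi_\ell(r,\rho)=1 .
\end{align*}
At every feasible point, the network with parameter $r$ is stable with decay
rate $\lambda$ with probability at least $1-2nNe^{-\rho}$.
\end{theorem}

\begin{proof}
Each scalar inequality bounds a posynomial by a monomial, so the problem is a
geometric program. Its first constraint says that $Hv\le0$ for the symmetric
Metzler matrix $H=E[A]^\top P+PE[A]+aI+\lambda P$. Hence $H\preceq0$, which
is \eqref{eq:a}. The next two constraints give \eqref{eq:b} and \eqref{eq:c}
with $\epsilon=2nNe^{-\rho}$. If $\epsilon\le1$, then
Theorem~\ref{thm:main} applies. Otherwise there is nothing to prove.
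\end{proof}

\section{Example}\label{sec:example}

As in~\cite{OP}, consider the linearized susceptible-infected-susceptible
model $dx/dt=(B-dI)x$ on a directed graph, where $d$ is the recovery rate.
Independently for each edge $(i,j)$, the transmission rate $B_{ij}$ equals
$\overline\beta$ with probability $r_{ij}$. Otherwise the edge is protected,
and the rate equals $\underline\beta\in[0,\overline\beta)$.

\subsection{Stability Analysis}

Theorem~\ref{thm:main} with $P=I$ certifies the decay rate $\lambda$ with
probability at least $1-\epsilon$ whenever
\begin{equation}\label{eq:sis}
d\ \ge\ \mu(E[B])+\frac\lambda2
+\frac\kappa2\,(\overline\beta-\underline\beta)\sqrt{\log(2N/\epsilon)} .
\end{equation}
The last term is the same for all graphs on $N$ nodes and all probabilities
$r_{ij}$. If $E[B]$ is symmetric, then $\mu(E[B])$ is exactly the epidemic
threshold of the averaged network. With $P=I$, the corresponding term in
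\cite{OP} grows at least like the square root of the largest degree when the
$r_{ij}$ stay away from $0$ and $1$.

\subsection{Comparison with Fixed Lyapunov Functions}

Let the graph be a star with center $1$ and $L=N-1$ leaves, with edges in
both directions. Take $\overline\beta=1$, $\underline\beta=0$, and
$r_{ij}=L^{-1/2}$. Then $\mu(E[B])=1$. For fixed $\lambda$ and $\epsilon$,
condition \eqref{eq:sis} holds with $d=O(\sqrt{\log N})$.

\begin{proposition}\label{prop:star}
Let $L\ge144$ and $A=B-dI$. If a deterministic convex Borel set $\mathcal C$
of Hurwitz matrices satisfies $\Pr(A\in\mathcal C)>2/3$, then
$d>L^{1/4}/\sqrt8$.
\end{proposition}

\begin{proof}
The matrices $A$ and $A^\top$ have the same law, so both lie in $\mathcal C$
with probability greater than $1/3$. On this event $(A+A^\top)/2$ is Hurwitz,
and therefore
\[
d>\mu(B)=\frac12\Bigl(\sum_{j\ge2}(B_{1j}+B_{j1})^2\Bigr)^{1/2}
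\ge\frac12\Bigl(\sum_{j\ge2}B_{1j}\Bigr)^{1/2}.
\]
The last sum has mean $\sqrt L$ and variance at most $\sqrt L$. By
Chebyshev's inequality, it is at least $\sqrt L/2$ with probability at least
$1-4/\sqrt L\ge2/3$. The two events intersect, and the claim follows.
\end{proof}

The proposition applies to $\mathcal C=\{M:M^\top Q+QM\prec0\}$ for every
$Q\succ0$, diagonal or not. It also applies to the set of Metzler matrices
sharing a given linear Lyapunov function. Thus, with any concentration
inequality, including those of \cite{CR,BvH,BBvH,BrvH,Tropp}, the method
of~\cite{OP} needs a recovery rate of order at least $N^{1/4}$ on this
network when $\epsilon<1/3$. In Theorem~\ref{thm:main}, the matrix $P$ serves
as a Lyapunov matrix only for the averaged network.

\begin{remark}\label{rem:nec}
Neither A0) nor A1) can be dropped from Theorems~\ref{thm:main}
and~\ref{thm:conc}. On the star, $\alpha(B)$ is the real part of
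$(\sum_jB_{1j}B_{j1})^{1/2}$. If these entries are independent uniform signs,
then $E[B]=0$, but $\alpha(B)\ge L^{1/4}$ with probability bounded away from
zero, by the central limit theorem. If they are Bernoulli variables as above
but $B_{1j}=B_{j1}$, then $\alpha(B)$ is again of order $L^{1/4}$.
Independence of the rows, the alternative assumption considered in~\cite{OP},
is not enough either. If all entries of row $i$ equal $\xi_i$, with
independent $\xi_i$ uniform on $\{0,1\}$, then $\alpha(B)=\sum_i\xi_i$
fluctuates around $\mu(E[B])=N/2$ on the scale $\sqrt N$.
\end{remark}

\section{Conclusion}

For positive networks with independent couplings, we have shown that the
margin needed for stability with probability $1-\epsilon$ is of order
$n\Delta\sqrt{\log(2nN/\epsilon)}$ at most, and that this order is attained.
The variance constraints can therefore be dropped from both analysis and
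design. Two questions remain open: the best value of the constant $\kappa$,
and whether a similar bound holds for independent block rows when $\Delta$
bounds the fluctuation of a whole row.

\begin{thebibliography}{99}

\bibitem{OP}
M.~Ogura and V.~M. Preciado, ``Optimal design of networks of positive linear
systems under stochastic uncertainty,'' arXiv:1509.08568, 2015.

\bibitem{Briat}
C.~Briat, ``Robust stability and stabilization of uncertain linear positive
systems via integral linear constraints: $L_1$- and $L_\infty$-gains
characterization,'' \emph{Int. J. Robust Nonlinear Control}, vol.~23, 2013.

\bibitem{Colombino}
M.~Colombino and R.~S. Smith, ``A convex characterization of robust stability
for positive and positively dominated linear systems,'' \emph{IEEE Trans.
Automat. Control}, vol.~61, 2016.

\bibitem{OKL}
M.~Ogura, M.~Kishida, and J.~Lam, ``Geometric programming for optimal
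positive linear systems,'' \emph{IEEE Trans. Automat. Control}, vol.~65,
2020.

\bibitem{CR}
F.~Chung and M.~Radcliffe, ``On the spectra of general random graphs,''
\emph{Electron. J. Combin.}, vol.~18, P215, 2011.

\bibitem{BvH}
A.~S. Bandeira and R.~van Handel, ``Sharp nonasymptotic bounds on the norm of
random matrices with independent entries,'' \emph{Ann. Probab.}, vol.~44,
2016.

\bibitem{BBvH}
A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel, ``Matrix concentration
inequalities and free probability,'' \emph{Invent. Math.}, vol.~234, 2023.

\bibitem{BrvH}
T.~Brailovskaya and R.~van Handel, ``Universality and sharp matrix
concentration inequalities,'' \emph{Geom. Funct. Anal.}, vol.~34, 2024.

\bibitem{Tropp}
J.~A. Tropp, ``Comparison theorems for the extreme eigenvalues of a random
symmetric matrix,'' arXiv:2603.04365, 2026.

\bibitem{Han}
Y.~Han, ``Spectral radius concentration for inhomogeneous random matrices
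with independent entries,'' arXiv:2501.01079.

\bibitem{HP}
R.~S. Hazra and G.~Passuello, ``Spectrum of directed inhomogeneous random
graphs,'' arXiv:2607.08696, 2026.

\bibitem{FR}
L.~Farina and S.~Rinaldi, \emph{Positive Linear Systems: Theory and
Applications}. Wiley, 2000.

\bibitem{Boyd}
S.~Boyd, S.-J. Kim, L.~Vandenberghe, and A.~Hassibi, ``A tutorial on
geometric programming,'' \emph{Optim. Eng.}, vol.~8, 2007.

\bibitem{FK}
Z.~F\"uredi and J.~Koml\'os, ``The eigenvalues of random symmetric
matrices,'' \emph{Combinatorica}, vol.~1, 1981.

\bibitem{Kingman}
J.~F.~C. Kingman, ``A convexity property of positive matrices,''
\emph{Quart. J. Math.}, vol.~12, 1961.

\end{thebibliography}

\end{document}
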